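# Finite convergence and optimal iteration exponents for min-sup-min robust optimization with concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-sup-min robust combinatorial optimization, $K$ solutions are prepared among $N$ candidates, and the cheapest feasible one is implemented once a parameter from a compact subset of $\mathbb R^d$ is revealed. The scenario generation algorithm of Arslan, Poss and Silva stops within $N^K$ iterations if the adversarial objective is continuous, and may run forever otherwise. We remove this condition when the uncertainty set is convex and the cost and the $L$ constraints are continuous and concave in the parameter. Generating limits of scenarios gives an exact algorithm with at most $\binom NK$ iterations. If the functions are also polynomials of fixed degree, and $d$ and $L$ are fixed, it needs $O(N^d)$ iterations regardless of $K$. Our main result is a trade-off between solutions and iterations. For every integer $\alpha\ge1$, a randomized variant returns at most $\alpha K$ solutions that perform at least as well as the best $K$. For fixed $K,d,L,\alpha$, its expected number of iterations is $O(N^{\min\{K,\lfloor d/\alpha\rfloor\}}\log N)$. For all $K,d,\alpha$, no method that certifies its output by a scenario relaxation has a smaller exponent, already with a fixed number of concave quadratic constraints. For $\alpha=2d$, the expected number of iterations is polynomial in $K$, $d$, $L$ and $\log N$. All bounds count iterations with exactly solved subproblems, not running time.

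*Key words:* robust optimization, combinatorial optimization, $K$-adaptability, scenario generation, Helly's theorem

## 1. Introduction

Robust optimization evaluates a decision by its worst outcome over a set of parameter values. When a single decision is too conservative, one may prepare $K$ solutions and choose among them after the parameters are observed. This idea was introduced as finite adaptability by Bertsimas and Caramanis (2010). It was developed for binary problems by Hanasusanto et al. (2015) and, under cost uncertainty, by Buchheim and Kurtz (2017). When both the costs and the constraints are uncertain, the worst case need not be attained, and Arslan et al. (2022) call the resulting problem *min-sup-min*.

The unattained supremum is an obstacle for exact algorithms. Hanasusanto et al. (2015) handle it through an $\epsilon$-approximate reformulation. The branch-and-bound algorithm of Subramanyam et al. (2020) converges asymptotically in general, and finitely under additional conditions. The closest work to ours is that of Arslan et al. (2022), who alternate between a vertex $p$-center problem on a finite set of scenarios and a separation problem. With $N$ candidate solutions, they prove termination within $N^K$ iterations if the adversarial objective is continuous (their Proposition 2), and asymptotic convergence otherwise (their Proposition 3). Ghahtarani et al. (2023) embed the $p$-center approach in a finitely terminating double-oracle scheme, and discuss extensions to uncertain constraints. In general, however, no lower bound computed from finitely many ordinary scenarios reaches the optimal value, as Example 1 below recalls.

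Recent theoretical studies address other questions. Kurtz (2024) uses support constraints and the dimension of the uncertainty to bound the value of $K$ that matches full adaptivity. Poss et al. (2026) classify the computational complexity of $K$-adaptability. To our knowledge, the order of growth of the number of scenarios needed in a given dimension has not been determined.

**Our contribution** Let $d$ be the dimension of the uncertain parameter and $L$ the number of uncertain constraints. We speak of *concave data* if the uncertainty set is convex and compact, and the cost and the constraints are continuous and concave in the parameter. This includes the affine and concave quadratic models that Arslan et al. (2022) regard as typical. We prove three results.

1. *Finite exact convergence* (Theorem 1). We let the separation problem return limits of scenarios. The algorithm then stops within $\binom NK$ iterations, even if the adversarial objective is discontinuous. For polynomials of fixed degree and fixed $d,L$, it stops within $O(N^d)$ iterations, uniformly in $K$. For concave data, the new separation problem reduces to convex programs. For other continuous data, the theorem requires an oracle for it.

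2. *A trade-off between solutions and iterations* (Theorem 2). For concave data and any integer $\alpha\ge1$, a randomized algorithm returns at most $\alpha K$ solutions whose worst-case cost is at most the optimum for $K$ solutions. It is exact for $\alpha=1$. For fixed $K,d,L,\alpha$, the expected number of iterations is
$$O\big(N^{\min\{K,\lfloor d/\alpha\rfloor\}}\log N\big).$$
For $\alpha=2d$, it is $O(dK^2(L+1)\log N)$ with an absolute constant.

3. *Optimality of the exponent* (Theorem 3). For all $K,d,\alpha$, this exponent cannot be lowered by any method that certifies its output through a scenario relaxation. The instances have concave quadratic constraints, whose number does not depend on $N$. For $\alpha=1$, $d\ge2$ and $K\ge2d+1$, affine constraints suffice (Proposition 2).

Several ingredients come from earlier work. Splitting the uncertainty set according to violated constraints is due to Hanasusanto et al. (2015). Sampling among the candidates that are not yet refuted is a technique of exact learning (Bshouty et al. 1996), related to the algorithms of Clarkson (1995). Our analysis adapts the extremal-point proof of the fractional Helly theorem (see Matoušek 2002, Chapter 8), the sample compression argument of Littlestone and Warmuth (1986), and a leave-one-out argument as in Gärtner and Welzl (2001).

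Two geometric results are close to the regime of large $\alpha$. Alon and Kalai (1995) show that a family of unions of boundedly many compact convex sets is pierced by boundedly many points if every $d+1$ members intersect. This is the existential counterpart of our exponent being zero for $\alpha>d$. Brönnimann and Goodrich (1995) find covers of size $O(K\log K)$ in $O(K\log N)$ reweighting rounds when the VC-dimension is bounded, a property that concave data need not have. Neither result gives the exponents for $\alpha\le d$.

**Structure of the paper** Section 2 introduces limit scenarios and the deterministic algorithm. Section 3 presents the randomized algorithm, and Section 4 the lower bounds. Section 5 concludes.

**Notations** We write $[m]=\{1,\dots,m\}$ and use the Euclidean norm unless stated otherwise. An *iteration* is a pass of the main loop that adds one scenario. All subproblems are assumed to be solved exactly.

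## 2. Methodological development

We first enlarge the set of scenarios so that the worst case is always attained. We then analyze scenario generation over the enlarged set and explain how to separate over it.

### 2.1. Problem definition

Let $X_0\subseteq\{0,1\}^n$ contain $N\ge K$ solutions, and let $\Xi\subset\mathbb R^d$ be nonempty and compact. A solution $x$ costs $f(\xi,x)$ under $\xi\in\Xi$. It is feasible at $\xi$ if $g_\ell(\xi,x)\le0$ for all $\ell\in[L]$, right-hand sides being absorbed in the $g_\ell$. All these functions are continuous in $\xi$.

Fix a number $\Omega$ larger than every value of $f$ on $\Xi\times X_0$. The *cost vector* $c^\xi\in\mathbb R^{X_0}$ of $\xi$ is
$$c^\xi(x)=\begin{cases}f(\xi,x)&\text{if $x$ is feasible at }\xi,\\ \Omega&\text{otherwise.}\end{cases}$$
For $c\in\mathbb R^{X_0}$ and nonempty $W\subseteq X_0$, put $c(W)=\min_{x\in W}c(x)$. Let $\mathcal K$ be the family of $K$-element subsets of $X_0$. Since repeating a solution is useless, the min-sup-min problem is
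$$v^*=\min_{T\in\mathcal K}v(T),\qquad\text{where}\quad v(W)=\sup_{\xi\in\Xi}c^\xi(W).\tag{1}$$
The problem is infeasible exactly when $v^*=\Omega$.

Let $\mathcal C$ be the closure of $\{c^\xi:\xi\in\Xi\}$. We call its elements *limit scenarios*. The set $\mathcal C$ is compact and $c\mapsto c(W)$ is continuous, so
$$v(W)=\max_{c\in\mathcal C}c(W).\tag{2}$$
For finite $P\subseteq\mathcal C$, the *scenario relaxation* of (1) is
$$v_P^*=\min_{T\in\mathcal K}v_P(T),\qquad\text{where}\quad v_P(T)=\max_{c\in P}c(T),\tag{3}$$
with $v_\emptyset=-\infty$. By (2), $v_P^*\le v^*$. Problem (3) is still a vertex $p$-center problem, with one client for each element of $P$.

EXAMPLE 1 (Subramanyam et al. 2020). Let $X_0=\{0,1\}$, $K=2$, $\Xi=[0,1]$, $f(\xi,x)=(\xi-1)(1-2x)$ and $g_1(\xi,x)=\xi-x$. Then $c^0=(-1,1)$, and $c^\xi=(\Omega,1-\xi)$ for $\xi>0$. Hence $v^*=1$, but every finite set of ordinary scenarios gives $v_P^*<1$. The single limit scenario $(\Omega,1)$ gives $v_P^*=1$.

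### 2.2. Scenario generation

Algorithm 1 follows the scheme of Arslan et al. (2022), with (2) as its separation problem.

> **Algorithm 1: Generation of limit scenarios.**
>
> Initialization: $P=\emptyset$, $U=\Omega$, and any $T^*\in\mathcal K$.
>
> While $v_P^*<U$:
> 1. Let $T$ be an optimal solution of (3).
> 2. Compute $c\in\mathcal C$ with $c(T)=v(T)$, and add $c$ to $P$.
> 3. If $v(T)<U$, set $U=v(T)$ and $T^*=T$.
>
> Return: $T^*$.

We use the following consequence of Warren's theorem (see Goldberg and Jerrum 1995). If $s\ge d$, then $s$ real polynomials of degree at most $D\ge1$ in $d$ variables realize at most $(22Ds/d)^d$ sign vectors in $\{-1,0,1\}^s$.

THEOREM 1. *Given an oracle for Step 2, Algorithm 1 solves (1) in at most $\binom NK$ iterations. If all $f(\cdot,x)$ and $g_\ell(\cdot,x)$ are polynomials of degree at most $D\ge1$ and $(L+2)N\ge d$, then the number of iterations is also at most*
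$$1+\left(\frac{22D(L+2)N}{d}\right)^d.$$

*Proof.* We always have $v(T^*)\le U$. At termination, $v(T^*)\le U\le v_P^*\le v^*$, so $T^*$ is optimal. After $T$ has been selected, $v_P(T)=v(T)\ge U$ holds for the rest of the run. Thus no set is selected twice, which proves the first bound.

Let $T_j$ and $c_j$ be the set and the scenario of iteration $j$, and let $\pi_j=(\operatorname{sign}(c_j(x)-v^*))_{x\in X_0}$. Suppose that $\pi_i=\pi_j$ with $i<j$. With $P$ taken at the start of iteration $j$,
$$c_i(T_j)\le v_P^*\le v^*\le v(T_j)=c_j(T_j).$$
The numbers $c_i(T_j)-v^*$ and $c_j(T_j)-v^*$ have the same sign, so equality holds throughout. After iteration $j$ we therefore have $U=v^*=v_P^*$, and the algorithm stops. Hence the vectors $\pi_j$ are distinct, except possibly the last one.

It remains to count these vectors. Choose $\eta>0$ such that each of the finitely many entries $c_j(x)$ either equals $v^*$ or differs from it by more than $2\eta$. Choose $\xi^j\in\Xi$ with $\|c^{\xi^j}-c_j\|_\infty<\eta$. Then
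$$c_j(x)>v^*\iff c^{\xi^j}(x)>v^*+\eta,\qquad c_j(x)<v^*\iff c^{\xi^j}(x)<v^*-\eta.$$
So $\pi_j$ is determined by the signs at $\xi^j$ of the $(L+2)N$ polynomials $g_\ell(\cdot,x)$ and $f(\cdot,x)-v^*\pm\eta$. The second bound follows. □

When $L=0$, every limit scenario is an ordinary one. Up to initialization, Algorithm 1 is then the algorithm of Arslan et al. (2022, Section 3.3), so the second bound also sharpens the analysis of that algorithm.

### 2.3. Separation for concave data

ASSUMPTION 1. *The set $\Xi$ is convex, and $f(\cdot,x)$ and $g_\ell(\cdot,x)$ are concave for all $x\in X_0$ and $\ell\in[L]$.*

Under Assumption 1, two points $\xi,\zeta\in\Xi$ define a limit scenario
$$c^{\xi,\zeta}=\lim_{\lambda\downarrow0}c^{(1-\lambda)\xi+\lambda\zeta}.$$
The limit exists because each constraint is violated on an interval of values of $\lambda$. We have $c^{\xi,\zeta}(x)=\Omega$ if some $g_\ell(\cdot,x)$ is positive at $\xi$, or vanishes at $\xi$ and has a positive one-sided derivative in the direction $\zeta-\xi$. Otherwise $c^{\xi,\zeta}(x)=f(\xi,x)$.

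A *tag* is a pair $(x,\ell)\in X_0\times\{0,\dots,L\}$ that records why $x$ is unsuitable. A *cost tag* $(x,0)$ stands for a high cost. A *constraint tag* $(x,\ell)$, with $\ell\ge1$, stands for the violation of constraint $\ell$. For a set $\sigma$ of tags, a level $u\le\Omega$ and $t\ge0$, define the compact convex set
$$Q_\sigma(u,t)=\left\{\xi\in\Xi:\ \begin{array}{ll}f(\xi,x)\ge u-t&\text{for all cost tags }(x,0)\in\sigma\\ g_\ell(\xi,x)\ge t^2&\text{for all constraint tags }(x,\ell)\in\sigma\end{array}\right\}.$$
Positive values of $t$ are needed only in Section 3.

A point $\zeta\in\Xi$ is *strict* for $\sigma$ if $g_\ell(\zeta,x)>0$ for all constraint tags $(x,\ell)\in\sigma$. We say that $\sigma$ is *valid at level $u$* if it has a strict point and $Q_\sigma(u,0)\ne\emptyset$. It is then valid at all lower levels. A *selection* for $W$ is a set of tags consisting of exactly one tag for each $x\in W$.

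PROPOSITION 1. *Let Assumption 1 hold, and let $W\subseteq X_0$ be nonempty.*

*(a) If $\sigma$ is a selection for $W$, $\xi\in Q_\sigma(u,0)$, and $\zeta$ is strict for $\sigma$, then $c^{\xi,\zeta}(W)\ge u$.*

*(b) The value $v(W)$ is the largest level $u\le\Omega$ at which some selection for $W$ is valid.*

*Proof.* (a) For a cost tag $(x,0)\in\sigma$, the entry $c^{\xi,\zeta}(x)$ is $f(\xi,x)$ or $\Omega$, and both are at least $u$. For a constraint tag $(x,\ell)\in\sigma$, concavity gives
$$g_\ell((1-\lambda)\xi+\lambda\zeta,x)\ge\lambda g_\ell(\zeta,x)>0\qquad\text{for }\lambda\in(0,1].$$
Hence $c^{\xi,\zeta}(x)=\Omega\ge u$.

(b) By (a) and (2), no selection is valid above $v(W)$. Conversely, take a sequence $\xi^i\in\Xi$ with $c^{\xi^i}(W)\to v(W)$. For each $i$, tag every $x\in W$ with a constraint that it violates at $\xi^i$, or with $0$ if there is none. Passing to a subsequence, we may assume that this selection $\sigma$ is constant and that $\xi^i\to\xi$. Every $\xi^i$ is strict for $\sigma$, and $f(\xi^i,x)\ge c^{\xi^i}(W)$ for every cost tag $(x,0)\in\sigma$. Taking limits gives $\xi\in Q_\sigma(v(W),0)$. □

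Problem (2) is thus solved by two convex programs for each of the $(L+1)^{|W|}$ selections. The first looks for a strict point, and the second maximizes the level. These selections are the same disjunctive choices as in the separation problem of Arslan et al. (2022, Appendix A).

## 3. Trading solutions for iterations

Assumption 1 holds throughout this section. We fix an integer $\alpha\ge1$ and seek a set $W$ with $|W|\le\alpha K$ and $v(W)\le v^*$. For $\alpha=1$, this is problem (1).

The algorithm separates a union of $\alpha$ random candidates. We arrange for the resulting scenario to be determined by at most $d$ tags. One of the $\alpha$ candidates then contributes at most $\lfloor d/\alpha\rfloor$ of these tags, and is nevertheless eliminated. This is unlikely unless the scenario eliminates many candidates.

### 3.1. Scenarios determined by few tags

When $Q_\sigma(u,t)$ is nonempty, let $p_\sigma(u,t)$ be its unique point of minimum norm. The first lemma is standard.

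LEMMA 1. *If $Q_\sigma(u,t)\neq\emptyset$, then $p_\beta(u,t)=p_\sigma(u,t)$ for some $\beta\subseteq\sigma$ with $|\beta|\le d$.*

*Proof.* Let $p=p_\sigma(u,t)$ and $B=\{\xi\in\Xi:\|\xi\|<\|p\|\}$. The convex sets $B$ and $Q_{\{a\}}(u,t)$, $a\in\sigma$, have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily includes $B$, because $p$ lies in all the other sets. Its other members give a set $\beta$ of at most $d$ tags with $Q_\beta(u,t)\cap B=\emptyset$. So $p$ has minimum norm in $Q_\beta(u,t)$. □

A limit scenario requires two points. Applying Lemma 1 to each of them would give $2d$ tags, and the wrong exponent. The perturbation $t$ allows the same $d$ tags to determine both.

LEMMA 2. *Let $\sigma$ be valid at level $u$. By solving finitely many convex programs, one can compute $\tau(\sigma,u)>0$ with the following property. For every $t\in(0,\tau(\sigma,u)]$, the set $Q_\sigma(u,t)$ is nonempty, and some $\beta\subseteq\sigma$ with $|\beta|\le d$ satisfies*
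$$p_\beta(u,0)=p_\sigma(u,0)\qquad\text{and}\qquad p_\beta(u,t)=p_\sigma(u,t).$$

*Proof.* Let $R=\|p_\sigma(u,0)\|$. Call $\beta\subseteq\sigma$ *short* if $|\beta|\le d$ and $\|p_\beta(u,0)\|<R$. Choose $\Delta>0$ such that $\|p_\beta(u,0)\|\le R-2\Delta$ for all short $\beta$.

Let $Y$ be the compact convex set of points $\xi\in\Xi$ with $\|\xi\|\le R-\Delta$ and $g_\ell(\xi,x)\ge0$ for all constraint tags $(x,\ell)\in\sigma$. It is disjoint from $Q_\sigma(u,0)$. If $Y$ is empty, put $\eta=1$. Otherwise $\sigma$ contains a cost tag, and
$$u'=\max_{\xi\in Y}\ \min_{(x,0)\in\sigma}f(\xi,x)<u.$$
In that case put $\eta=(u-u')/2$. In both cases $Q_\sigma(u,t)$ is disjoint from $Y$ for $0\le t\le\eta$, so
$$\|\xi\|>R-\Delta\qquad\text{for all }\xi\in Q_\sigma(u,t).\tag{4}$$

Next, take a strict point $\zeta$ for $\sigma$, and $\kappa>0$ with $g_\ell(\zeta,x)\ge\kappa$ for all constraint tags of $\sigma$. Choose $\Lambda\ge\max\{1,\|\zeta\|\}$ with $f(\zeta,x)\ge u-\Lambda$ for all cost tags of $\sigma$. Set
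$$\tau(\sigma,u)=\min\{1,\Delta,\eta,\kappa/\Lambda\}.$$

Let $0<t\le\tau(\sigma,u)$ and $\lambda=t/\Lambda\le1$. For any $\beta\subseteq\sigma$, consider $z=(1-\lambda)p_\beta(u,0)+\lambda\zeta$. By concavity, $f(z,x)\ge u-\lambda\Lambda=u-t$ for the cost tags of $\beta$, and $g_\ell(z,x)\ge\lambda\kappa\ge t^2$ for its constraint tags. Thus $z\in Q_\beta(u,t)$, and
$$\|p_\beta(u,t)\|\le\|z\|\le\|p_\beta(u,0)\|+\Delta.\tag{5}$$

In particular, $Q_\sigma(u,t)$ is nonempty. Lemma 1 gives $\beta\subseteq\sigma$ with $|\beta|\le d$ and $p_\beta(u,t)=p_\sigma(u,t)$. By (4) and (5), $\|p_\beta(u,0)\|>R-2\Delta$, so $\beta$ is not short. The point $p_\sigma(u,0)$ therefore has minimum norm in $Q_\beta(u,0)$, and equals $p_\beta(u,0)$ by uniqueness. □

### 3.2. A randomized scenario generation algorithm

We fix deterministic rules for all choices in Proposition 1 and Lemma 2. Each $W$ then has a well-defined selection $\sigma(W)$ that is valid at level $v(W)$, and $\tau$ is a function of its arguments.

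> **Algorithm 2: Separation of random unions.**
>
> Initialization: $P=\emptyset$, $U=\Omega$, and any $W^*\in\mathcal K$.
>
> While $\mathcal T=\{T\in\mathcal K:v_P(T)<U\}$ is nonempty:
> 1. For each $j\in[4]$, draw $\alpha$ members of $\mathcal T$ and let $W_j$ be their union. All draws are uniform and independent. Compute $v(W_j)$ and $\sigma_j=\sigma(W_j)$.
> 2. For each $j\in[4]$, if $v(W_j)<U$, set $U=v(W_j)$ and $W^*=W_j$.
> 3. Set $t=\min_{j\in[4]}\tau(\sigma_j,U)$.
> 4. Add $c^{\xi,\zeta}$ to $P$, where $\xi=p_{\sigma_1}(U,0)$ and $\zeta=p_{\sigma_1}(U,t)$.
>
> Return: $W^*$.

Steps 3 and 4 are well defined, since $U\le v(W_j)$ for all $j$ after Step 2. The point $\zeta$ is strict for $\sigma_1$, so Proposition 1(a) gives
$$c^{\xi,\zeta}(T)\ge c^{\xi,\zeta}(W_1)\ge U\qquad\text{for every $T$ drawn to form }W_1.\tag{6}$$
The three other samples ensure that, with probability at least $1/2$, the first sample has no influence on $(U,t)$.

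To state the progress made in one iteration, put
$$h=\lfloor d/\alpha\rfloor,\qquad A=1+(L+1)\alpha K,\qquad M=\big(1+(L+1)N\big)^hA^{d-h}.$$

LEMMA 3. *Let $\delta=1/(4\alpha M)$. Conditionally on the past, each iteration removes at least a fraction $\delta$ of $\mathcal T$ with probability at least $1/4$. If $\alpha\ge2d$, the same holds for $\delta=1/(4A)$.*

*Proof.* Fix the past, and let $\mathcal T$ and $U_0$ be the candidate family and the value of $U$ at the start of the iteration. For nonempty $J\subseteq[4]$, define
$$u_J=\min\Big\{U_0,\min_{j\in J}v(W_j)\Big\},\qquad t_J=\min_{j\in J}\tau(\sigma_j,u_J).$$
Step 4 uses the pair $(u_{[4]},t_{[4]})$. Call $j$ *pivotal* if deleting it from $[4]$ changes this pair. Choose one index minimizing $v(W_j)$ and one minimizing $\tau(\sigma_j,u_{[4]})$. No other index is pivotal. The four samples are independent and identically distributed, so index $1$ is pivotal with probability at most $1/2$.

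Now condition on samples $2,3,4$, and let $(u,t)=(u_J,t_J)$ for $J=\{2,3,4\}$. The members $T_1,\dots,T_\alpha$ of the first sample are still independent and uniform on $\mathcal T$. Consider any set $\beta$ of at most $d$ tags for which $Q_\beta(u,0)$ and $Q_\beta(u,t)$ are nonempty, and define
$$c_\beta=c^{p_\beta(u,0),\,p_\beta(u,t)},\qquad E_\beta=\{T\in\mathcal T:c_\beta(T)\ge u\}.$$
Call such a set $\beta$ *light* if $|E_\beta|<\delta|\mathcal T|$. These notions do not depend on the first sample. Let $\mathcal B$ be the event that some light $\beta$, all of whose tags concern solutions in $W_1$, satisfies $T_1,\dots,T_\alpha\in E_\beta$. We show that $\Pr[\mathcal B]\le1/4$ for both values of $\delta$.

First let $\delta=1/(4\alpha M)$. For $i\in[\alpha]$, let $\mathcal F_i$ be the family of sets of at most $d$ tags, of which at most $h$ concern solutions outside $\bigcup_{k\ne i}T_k$. A member of $\mathcal F_i$ can be listed in $h$ slots holding arbitrary tags and $d-h$ slots holding tags of solutions in this union, with empty slots allowed. Hence $|\mathcal F_i|\le M$.

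If $\beta$ witnesses $\mathcal B$, assign each of its tags to one index $i$ such that $T_i$ contains the tagged solution. Some index $i$ receives at most $h$ tags, and then $\beta\in\mathcal F_i$. Since $\mathcal F_i$ is independent of $T_i$,
$$\Pr[\mathcal B]\le\sum_{i=1}^{\alpha}\Pr\big[T_i\in E_\beta\text{ for some light }\beta\in\mathcal F_i\big]\le\alpha M\delta=\tfrac14.$$

Now let $\alpha\ge2d$ and $\delta=1/(4A)$. Fix an order on $X_0$. A tag of a solution in $W_1$ is described by an index $i$, a position in $T_i$, and a value of $\ell$. There are thus at most $A^d$ descriptions of sets $\beta$. Each description involves at most $d$ of the sets $T_i$. Conditionally on those sets, $\beta$ is fixed. If it is light, the remaining sets, of which there are at least $d$, all lie in $E_\beta$ with probability at most $\delta^d$. Hence $\Pr[\mathcal B]\le(A\delta)^d\le1/4$.

Removing the conditioning on samples $2,3,4$, we find that with probability at least $1/4$, index $1$ is not pivotal and $\mathcal B$ does not occur. In that case Step 4 uses $(u,t)$. By Lemma 2, it adds $c_\beta$ for some $\beta\subseteq\sigma_1$ with $|\beta|\le d$. By (6), all $T_i$ lie in $E_\beta$, so $\beta$ is not light. Every member of $E_\beta$ leaves $\mathcal T$, which proves the lemma. □

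### 3.3. Putting the estimates together

THEOREM 2. *Under Assumption 1, Algorithm 2 always stops within $\binom NK$ iterations and returns a set $W^*$ with $|W^*|\le\alpha K$ and $v(W^*)\le v^*$. Its expected number of iterations is at most*
$$4+16\,\alpha K\,\big(1+(L+1)N\big)^{\lfloor d/\alpha\rfloor}\big(1+(L+1)\alpha K\big)^{d-\lfloor d/\alpha\rfloor}\ln N.$$
*For fixed $K,d,L,\alpha$, it is therefore $O(N^{\min\{K,\lfloor d/\alpha\rfloor\}}\log N)$. If $\alpha\ge2d$, it is also at most*
$$4+16K\big(1+(L+1)\alpha K\big)\ln N.$$

*Proof.* The family $\mathcal T$ never gains members, and by (6) it loses at least one in each iteration. This gives the bound $\binom NK$. We always have $|W^*|\le\alpha K$ and $v(W^*)\le U$. At termination, $U\le v_P^*\le v^*$.

Take $\delta$ as in Lemma 3. Let $I$ be the number of iterations, and $S$ the number of those that remove at least a fraction $\delta$ of $\mathcal T$. The family $\mathcal T$ is nonempty before the last iteration, so $(1-\delta)^{S-1}N^K\ge1$. Thus $S\le1+\delta^{-1}K\ln N$. Summing the conditional probabilities of Lemma 3 over the iterations gives $\mathbb E[S]\ge\mathbb E[I]/4$. Therefore
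$$\mathbb E[I]\le4+4\delta^{-1}K\ln N,$$
and the two values of $\delta$ give the two bounds. □

Since $N\le2^n$, the choice $\alpha=2d$ needs $O(dK^2(L+1)n)$ iterations in expectation, with no parameter held fixed. This is not a polynomial running time. Each iteration solves four separation problems and samples from $\mathcal T$, for instance by keeping it as an explicit list.

## 4. Lower bounds

Call a finite set $P\subseteq\mathcal C$ a *certificate* for $W$ if $v_P^*\ge v(W)$. Any method that proves $v(W)\le v^*$ through the relaxation (3) must produce a certificate, however it chooses its scenarios. This includes Algorithms 1 and 2 and the algorithm of Arslan et al. (2022).

In both constructions below, the *regular* solutions cost $1$, one *backup* solution costs $2$ and is always feasible, and $\Omega=3$. There are finitely many cost vectors, so every limit scenario is an ordinary one. Encoding the solutions as unit vectors makes all functions linear in $x$.

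### 4.1. Concave quadratic constraints

When $\alpha>d$, the exponent in Theorem 2 is zero and cannot be lowered. The next result covers all other cases.

THEOREM 3. *Let $K\ge1$, $1\le\alpha\le d$ and $e=\min\{K,\lfloor d/\alpha\rfloor\}$. For every integer $q\ge d$, there is an instance with $N=Kq+1$ solutions, a box $\Xi\subset\mathbb R^d$, certain costs and $L=\binom Ke$ concave quadratic constraints, with the following property. If $|W|\le(\alpha+1)K-e$, and in particular if $|W|\le\alpha K$, then every certificate for $W$ contains at least $q^e/\binom de$ scenarios.*

*Proof.* There are $K$ types of regular solutions, with $q$ solutions of each type. Let $S_1,\dots,S_L$ be the $e$-element sets of types. Put $\Xi=[0,L]\times[0,1]^{d-1}$ and $R_j=\{\xi\in\Xi:j-1\le\xi_1\le j\}$.

For each $j\in[L]$ and each of the $eq$ solutions $x$ with type in $S_j$, choose a hyperplane $H_{j,x}$ so that:

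1. any $d$ hyperplanes with the same index $j$ meet in a single point, which lies in the interior of $R_j$;
2. no $d+1$ of all the hyperplanes have a common point.

To obtain property 1, scale and translate an arrangement in general position, separately for each $j$. A small generic perturbation preserves it and gives property 2. By compactness, there is $w>0$ such that no point of $\Xi$ is at distance less than $w$ from $d+1$ of the hyperplanes. For regular $x$, define
$$g_j(\xi,x)=\begin{cases}w^2-\operatorname{dist}(\xi,H_{j,x})^2&\text{if the type of $x$ is in }S_j,\\ (\xi_1-j+1)(j-\xi_1)&\text{otherwise.}\end{cases}$$
These functions are concave quadratic. For the backup solution, set $g_j=0$.

We first show that $v(W)\ge2$ whenever $|W|\le(\alpha+1)K-e$. Let $m_1\le\dots\le m_K$ be the numbers of solutions of each type in $W$, in sorted order. If $m_e\le\alpha$, then $m_1+\dots+m_e\le\alpha e$. Otherwise,
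$$m_1+\dots+m_e\le(\alpha+1)K-e-(K-e)(\alpha+1)=\alpha e.$$
So for some $j$, at most $\alpha e\le d$ members of $W$ have their type in $S_j$. By property 1, their hyperplanes $H_{j,x}$ share a point in the interior of $R_j$. At that point, every regular member of $W$ violates constraint $j$. Hence $v(W)\ge2$.

Now let $P$ be a certificate for $W$, and consider the $q^K$ sets $T$ consisting of one solution of each type. For each of them, $P$ contains a scenario at which all members of $T$ are infeasible. Take any $\xi\in\Xi$, say $\xi\in R_j$. A solution $x$ with type in $S_j$ violates no constraint of the second form at $\xi$. It is therefore infeasible only if $\xi$ is at distance less than $w$ from one of its hyperplanes. This happens for at most $d$ such solutions. Consequently, $\xi$ makes all members of $T$ infeasible for at most $\binom de q^{K-e}$ of the sets $T$. Thus $|P|\ge q^e/\binom de$. □

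For $\alpha=1$, Theorems 1 and 3 match without a logarithmic factor. For fixed $K$, $d$ and $L\ge\binom{K}{\min\{K,d\}}$, the worst-case number of scenarios needed for concave quadratic data is $\Theta(N^{\min\{K,d\}})$.

### 4.2. Affine constraints

For the exact problem, the exponent $d$ is also needed with affine data, provided $K$ is large enough.

PROPOSITION 2. *Let $d\ge2$, $K\ge2d+1$ and $q\ge1$. There is an instance with $N=2dq+K-2d+1$ solutions, a $d$-dimensional simplex $\Xi$, certain costs and $L=d+3$ affine constraints, in which every certificate for a set of at most $K$ solutions contains at least $q^d$ scenarios.*

The proof is given in Appendix A.

## 5. Concluding remarks

For concave data, an unattained supremum does not prevent finite exact convergence, since it suffices to generate scenarios described by two points. The number of scenarios is governed by the dimension of the uncertainty as well as by $K$. When $\alpha K$ solutions compete with the best $K$, the optimal exponent of $N$ is $\min\{K,\lfloor d/\alpha\rfloor\}$.

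We have not determined whether the factor $\log N$ in Theorem 2 is necessary. For affine data, the optimal exponent remains open in most cases with $\alpha\le d$ that Proposition 2 does not cover. Finally, we have not tested the algorithms numerically. Algorithm 1 keeps the $p$-center master problem of Arslan et al. (2022), whereas a practical version of Algorithm 2 would need an efficient way to sample the remaining candidates.

## References

Alon N, Kalai G (1995) Bounding the piercing number. *Discrete & Computational Geometry* 13:245–256.

Arslan AN, Poss M, Silva M (2022) Min-sup-min robust combinatorial optimization with few recourse solutions. *INFORMS Journal on Computing* 34(4):2212–2228.

Bertsimas D, Caramanis C (2010) Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control* 55(12):2751–2766.

Brönnimann H, Goodrich MT (1995) Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry* 14(4):463–479.

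Bshouty NH, Cleve R, Gavaldà R, Kannan S, Tamon C (1996) Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52(3):421–433.

Buchheim C, Kurtz J (2017) Min–max–min robust combinatorial optimization. *Mathematical Programming* 163(1):1–23.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Gärtner B, Welzl E (2001) A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry* 25:569–590.

Ghahtarani A, Saif A, Ghasemi A, Delage E (2023) A double-oracle, logic-based Benders decomposition approach to solve the K-adaptability problem. *Computers & Operations Research* 155:106243.

Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18:131–148.

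Hanasusanto GA, Kuhn D, Wiesemann W (2015) K-adaptability in two-stage robust binary programming. *Operations Research* 63(4):877–891.

Kurtz J (2024) Bounding the optimal number of policies for robust K-adaptability. arXiv:2409.12630.

Littlestone N, Warmuth MK (1986) Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Matoušek J (2002) *Lectures on Discrete Geometry* (Springer).

Poss M, Kurtz J, Goerigk M, Henke D (2026) The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

Subramanyam A, Gounaris CE, Wiesemann W (2020) K-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation* 12:193–224.

## Appendix A: Proof of Proposition 2

We use barycentric coordinates $\xi_0,\dots,\xi_d$ on the simplex $\Xi$. Define the *corners* $C_j=\{\xi\in\Xi:\xi_j>2/3\}$ for $j=0,\dots,d$, and call the rest of $\Xi$ the *core*. Let $a=1/(6d)$, and let $k^+$ be the cyclic successor of $k$ in $[d]$. For $k\in[d]$, define on $C_0\cup C_k$ the ratio
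$$r_k(\xi)=\frac{\xi_{k^+}-a}{\xi_0-\xi_k}.$$
Its denominator is positive on $C_0$ and negative on $C_k$.

We need two facts about these ratios. First, $r_k$ takes every value in $[0,a]$ on $C_k$. Indeed, the point with $\xi_{k^+}=y\in[0,a]$ and $\xi_k=1-y$ lies in $C_k$ and has $r_k=(a-y)/(1-y)$.

Second, the map $r=(r_1,\dots,r_d)$ vanishes at the interior point $\xi_1=\dots=\xi_d=a$ of $C_0$. In the coordinates $\xi_1,\dots,\xi_d$, its Jacobian there is a nonzero multiple of a permutation matrix. By the inverse function theorem, we can choose $w>0$ with $2qw<a$ and $[0,2qw]^d\subseteq r(C_0)$.

**The solutions.** Cut the core into $K-2d$ closed slices by hyperplanes $\xi_1=\text{const}$, with distinct constants in $(1/3,2/3)$. For each slice, introduce a *slice solution* that is feasible exactly there. This takes at most $d+3$ affine constraints.

For $k\in[d]$ and $s\in[2q]$, introduce a solution $(k,s)$ with two constraints. The first is $\xi_0+\xi_k\ge2/3$. The second is
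$$\xi_{k^+}-a\le sw(\xi_0-\xi_k)\quad\text{if $s$ is odd},\qquad \xi_{k^+}-a\ge sw(\xi_0-\xi_k)\quad\text{if $s$ is even}.$$
Unused constraint functions are set to zero. The solution $(k,s)$ is infeasible on all corners other than $C_0$ and $C_k$. On these two, it is feasible under the following conditions.

| | on $C_0$ | on $C_k$ |
|---|---|---|
| $s$ odd | $r_k\le sw$ | $r_k\ge sw$ |
| $s$ even | $r_k\ge sw$ | $r_k\le sw$ |

**No $K$ regular solutions cover $\Xi$.** Suppose that the feasible regions of at most $K$ regular solutions cover $\Xi$. No solution $(k,s)$ is feasible on the segment $\{\xi_1+\xi_2=1,\ 1/3<\xi_1<2/3\}$. Each slice contains a point of this segment that lies in no other slice. So all $K-2d$ slice solutions are used.

In $C_k$, a point with $r_k=a$ requires a solution $(k,s_k)$ with $s_k$ odd. A point with $r_k=0$ requires a solution $(k,s'_k)$ with $s'_k$ even. These account for the remaining $2d$ solutions. Covering the intermediate values of $r_k$ in $C_k$ forces $s_k<s'_k$. But then a point of $C_0$ with $s_kw<r_k<s'_kw$ for all $k$ is uncovered, a contradiction. Hence $v(W)\ge2$ whenever $|W|\le K$.

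**Counting scenarios.** For $s\in\{1,3,\dots,2q-1\}^d$, let $T_s\in\mathcal K$ consist of the slice solutions together with $(k,s_k)$ and $(k,s_k+1)$ for all $k\in[d]$. These solutions cover the core and $C_1,\dots,C_d$. The points at which they are all infeasible form the set
$$\{\xi\in C_0:\ s_kw<r_k(\xi)<(s_k+1)w\ \text{ for all }k\in[d]\}.$$
A certificate must contain a scenario from each of these $q^d$ sets, and they are pairwise disjoint. □
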